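# The Risk of the Projected Posterior Mean

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A projected posterior is obtained by moving each draw from an unconstrained posterior to the nearest point of a constraint set. If the set is convex and contains the true parameter, no draw moves away from the truth. It does not follow that the mean of the draws improves, and we ask when it does. For an arbitrary model and prior, we give an exact formula for the largest quadratic risk that a true convex constraint can produce in independent copies of the experiment. We deduce a necessary and sufficient condition for projection never to increase the risk. The condition holds for the flat prior in every linear model with symmetric errors, under every quadratic loss. The corresponding theorem of Hartigan for truncated posteriors does not extend this far. For a normal mean the flat prior is the only prior that passes, and in no model does a proper prior with finite variance pass at every parameter value. The improvement persists on Stiefel manifolds that are not nearly square, although they are not convex. We also show that the projected posterior mean in the normal model is inadmissible, and is not a posterior mean under any fixed prior, unless the constraint is affine.

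*Some key words:* Admissibility; Convex constraint; Nuclear norm; Posterior projection; Proximal map; Stiefel manifold.

## 1. INTRODUCTION

A convenient way to impose a constraint in a Bayesian analysis is to sample from the unconstrained posterior and replace each draw by the nearest feasible point. Dunson & Neelon (2003) and Lin & Dunson (2014) did this for order restrictions. Patra & Dunson (2018) extended the method to closed convex sets and Stiefel manifolds. They showed that contraction rates survive projection, and represented the result as a posterior under a data-dependent prior. Later work studies coverage (Chakraborty & Ghosal, 2021), the structure of projected Gaussian laws (Everink et al., 2023), and posterior expected loss and limiting shape (Astfalck et al., 2026).

The usual point estimate is the mean of the projected draws. Can imposing a constraint that is true make this estimate worse than ignoring the constraint? For a single draw and a convex set the answer is no, since projection is non-expansive. A mean, however, benefits from cancellation among draws, and projection can destroy the cancellation. For a normal mean with a flat prior, non-expansiveness shows only that the risk is at most doubled.

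For truncation the question has a celebrated answer. Hartigan (2004) proved that if $X\sim N(\theta,I)$ and $\theta$ lies in a closed convex set with non-empty interior, then the posterior mean under the uniform prior on that set has quadratic risk no larger than that of $X$. Marchand & Strawderman (2004) review related results, including univariate ones for other error laws. For projection, the closest work that we know concerns a half-line, where an average of projected draws arises as a bagged estimator (Gordon & Hall, 2009). There is also an extensive theory for the projection of a single point estimate (Bellec, 2018; Al-Ghattas, 2026; Freyberger & Kappenberg, 2026), in which cancellation among draws plays no part.

Our main contribution is an exact answer for convex sets. Theorem 2 computes the worst-case risk for any model and prior, and Theorem 3 characterizes the cases in which it equals the unconstrained risk. Theorem 4 gives a sharp risk bound for flat priors and arbitrary symmetric errors, a class in which truncation can multiply the risk by nearly the dimension. Theorem 5 extends the bound to Stiefel manifolds. We begin by showing, in Theorem 1, that Bayesian optimality cannot supply such guarantees. All proofs are in the Supplementary Material, §7.

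## 2. THEORY & METHODS

### 2.1. Setting and notation

Let $\Theta$ be a separable real Hilbert space and $\tilde\Theta$ a closed subset containing the true value $\theta_0$. Let $T$ be a measurable map sending each point to a nearest point of $\tilde\Theta$. We consider two cases. Either $\tilde\Theta$ is convex, and $T$ is unique, or $\Theta=\mathbb R^d$, and $T$ is unique almost everywhere.

Given data $X$, let $\vartheta$ be a draw from the unconstrained posterior. The symbol $E$ averages over the draw and over data generated under $\theta_0$. The unconstrained and projected posterior means are
$$\hat\theta=E(\vartheta\mid X),\qquad \tilde\theta=E(T\vartheta\mid X).$$
Their risks and the expected posterior variance are
$$r=E\|\hat\theta-\theta_0\|^2,\qquad \tilde r=E\|\tilde\theta-\theta_0\|^2,\qquad v=E\|\vartheta-\hat\theta\|^2 .$$
The loss and the projection use the same inner product, which need not be related to the model. The following assumption is in force throughout.

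**Assumption 1.** We have $E\|\vartheta\|^2<\infty$ and $v>0$.

Write $Y=\vartheta-\theta_0$ and $M=\hat\theta-\theta_0$, so that $M=E(Y\mid X)$ and $E\|Y\|^2=r+v$.

**Definition 1.** A map $P:\Theta\to\Theta$ is *proximal* if $Py=y-\nabla G(y)$ for a convex function $G$ with a 1-Lipschitz gradient.

These are the proximal maps of Moreau (1965). The class is closed under averaging and under adding a constant vector. If $\tilde\Theta$ is convex, then $T$ is proximal, with $G$ equal to half the squared distance to $\tilde\Theta$, and
$$\langle\vartheta-T\vartheta,\;T\vartheta-\theta_0\rangle\ge0. \tag{1}$$

### 2.2. A risk identity

**Lemma 1.** *Let $\tilde Y$ be a square-integrable function of $Y$ with values in $\Theta$, and let $R=Y-\tilde Y$. Then*
$$r-E\|E(\tilde Y\mid X)\|^2=E\langle R,2M-Y\rangle+E\langle R,\tilde Y\rangle+E\|R-E(R\mid X)\|^2. \tag{2}$$

For $\tilde Y=T\vartheta-\theta_0$ the left side is $r-\tilde r$. The last term is non-negative, and by (1) so is the middle term when $\tilde\Theta$ is convex. The first term vanishes under the *midpoint property*
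$$E(\hat\theta\mid\vartheta)=(\theta_0+\vartheta)/2,\quad\text{that is,}\quad E(M\mid Y)=Y/2. \tag{3}$$

**Lemma 2.** *Let $\tilde Y=T\vartheta-\theta_0$. Suppose that (3) holds, that $E\langle R,\tilde Y\rangle\ge0$, and that $\tfrac12E\langle\tilde Y,Y\rangle\le k\le r$. Then $\tilde r\le k(2-k/r)$.*

Lemma 2 needs (1) only on average. This will allow us to leave the convex setting in §4.

### 2.3. Non-existence of a fixed prior

The prior constructed by Patra & Dunson (2018, Theorem 1) depends on the data. In the normal model this dependence cannot be removed, even if one asks only to reproduce the mean.

**Theorem 1.** *Let $X\sim N(\theta,\sigma^2I_d)$, and let the unconstrained prior be flat or $N(\mu,\tau^2I_d)$. Let $\tilde\Theta$ be any closed set that is not an affine subspace. Then no fixed prior, proper or improper, has $\tilde\theta$ as its posterior mean. Moreover, $\tilde\theta$ is inadmissible under quadratic loss on the parameter space $\tilde\Theta$.*

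The theorem covers convex sets and Stiefel manifolds alike.

## 3. RISK ON CLOSED AND CONVEX SETS

### 3.1. The least favourable constraint

Constraints usually tie together many parameters, such as the responses at several doses. We therefore consider $n$ independent copies of the experiment, each with its own parameter and an independent prior. The true value is $(\theta_0,\ldots,\theta_0)\in\Theta^n$, and the unconstrained risk is $nr$.

**Definition 2.** Let $r_n^*$ be the supremum of $\tilde r/n$ over all closed convex subsets of $\Theta^n$ that contain the true value, and let $r^*=\sup_n r_n^*$. Projection is *safe* at $\theta_0$ if $r^*=r$.

Taking the whole space shows that $r^*\ge r$. Although $r^*$ involves all convex sets in all dimensions, it can be computed from one copy of the experiment.

**Theorem 2.** *For every model and prior,*
$$r^*=\lim_{n\to\infty}r_n^*=\sup\Big\{E\|E(PY\mid X)\|^2:\ P\text{ proximal},\ E\langle Y-PY,PY\rangle\ge0\Big\}. \tag{4}$$

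The reason is that, in high dimensions, a projection can imitate any coordinatewise proximal map that satisfies (1) on average, and it can do nothing worse.

**Theorem 3.** *Projection is safe at $\theta_0$ if and only if*
$$E\langle\nabla F(Y),\,2M-Y\rangle\ge0\quad\text{for every convex }F\text{ with a Lipschitz gradient.} \tag{5}$$

Linear functions $F$ show that the posterior mean must be unbiased. The choice $F=\|\cdot\|^2$ gives $v\le r$, so the posterior must not be wider than the sampling distribution. By conditioning on the other coordinates, one sees that (5) passes to products of independent experiments. The guarantee therefore also covers unequal true values and different models.

**Corollary 1.** *Suppose that Assumption 1 holds at every $\theta_0\in\Theta$.*

1. *In any model, a proper prior with finite second moment is unsafe at some $\theta_0$.*
2. *If $X\sim N(\theta,\sigma^2I_d)$, projection is safe at every $\theta_0$ if and only if the prior is flat.*

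When projection is unsafe, the damage is limited by the spread of the posterior.

**Corollary 2.** *For every model and prior, $\sqrt{r^*}\le\tfrac12\{\sqrt r+\sqrt{r+v}\}$.*

We show in §3.3 that this bound cannot be improved.

### 3.2. Flat priors and symmetric errors

**Assumption 2.** The prior is flat and $X=D\theta+\varepsilon$, where $\theta\in\mathbb R^d$ and $D$ has full column rank. The error vector $\varepsilon$ has a known density with finite second moment, and $-\varepsilon$ has the same law as $\varepsilon$.

The errors may be dependent or multimodal. We also allow $X=\theta+\varepsilon$ in a Hilbert space, with $\varepsilon$ symmetric and square-integrable. The flat-prior posterior then means the law of $X-\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$.

Let $K$ be the tangent cone at $\theta_0$, that is, the closure of $\{s(\theta-\theta_0):s\ge0,\ \theta\in\tilde\Theta\}$. Let $T_K$ be the projection onto $K$.

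**Theorem 4.** *Under Assumption 2 the midpoint property (3) holds, and projection is safe. For every closed convex $\tilde\Theta$ and every $\theta_0\in\tilde\Theta$,*
$$\tilde r\le k\Big(2-\frac kr\Big)\le r,\qquad k=\tfrac12E\|T_KY\|^2. \tag{6}$$
*The first inequality is sharp. For $X\sim N(\theta,I_d)$ and each $s\in(0,1)$, there are cones with vertex $\theta_0$ for which $k/r\to s$ and $\tilde r/r\to s(2-s)$ as $d\to\infty$.*

For $X\sim N(\theta,\sigma^2I_d)$, the ratio $k/\sigma^2$ is the statistical dimension of $K$ (Amelunxen et al., 2014). In that case the tangent cone bound for least squares (Bellec, 2018) and Jensen's inequality give $\tilde r\le2k$. The correction $-k^2/r$ is what turns this into domination. In the same model $\tilde r<r$ whenever $\tilde\Theta\ne\mathbb R^d$, because the last term of (2) is then positive.

Symmetry cannot be dropped, even though skewed errors still give $EM=0$ and $v=r$.

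**Proposition 1.** *Let $X=\theta+\varepsilon\in\mathbb R^d$ with a flat prior and $E\|\varepsilon\|^2<\infty$. Suppose that the characteristic function of $\varepsilon$ is analytic or has no zeros. Then projection is safe if and only if $\varepsilon$ is symmetric about its mean.*

### 3.3. Gaussian posteriors

For Gaussian posteriors, (4) reduces to a maximization over one number.

**Proposition 2.** *Let $\Theta=\mathbb R$. Suppose that $M\sim N(\beta,a)$ and that $Y\sim N(M,v)$ given $X$. Then $r=\beta^2+a$ and*
$$r^*=\max_{0\le c\le1}\left[\left\{\frac{|\beta|}2+\sqrt{\frac{\beta^2}4+c(1-c)(a+v)}\right\}^2+c^2a\right]. \tag{7}$$
*If $\beta=0$, then $r^*=a$ for $v\le a$, and $r^*=(a+v)^2/(4v)$ for $v>a$.*

Suppose first that $X\sim N(\theta,\sigma^2)$, the prior is flat, and the likelihood is raised to a power $\eta$. Then $\beta=0$ and $v=a/\eta$, so projection is safe exactly when $\eta\ge1$. The ordinary posterior lies on the boundary of the safe range.

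Next take the ordinary posterior under a $N(0,\tau^2)$ prior, and put $b=\tau^2/(\tau^2+\sigma^2)$. Then $\beta=-(1-b)\theta_0$, $a=b^2\sigma^2$ and $v=b\sigma^2$. Even when the prior is centred at the truth,
$$\frac{r^*}r=1+\frac{(1-b)^2}{4b}.$$
The excess is negligible for a diffuse prior, but it is unbounded as $b\to0$. If $\theta_0=\tau=\sigma$, the choice $c=0.65$ in (7) shows that a true constraint can raise the risk by more than 28%. Finally, let $b\to0$ with $\beta^2/v$ fixed. The choice $c=1/2$ then attains the bound of Corollary 2 in the limit.

## 4. RISK ON STIEFEL MANIFOLDS

### 4.1. The projection and the nuclear norm

Let $\Theta=\mathbb R^{m\times p}$ with the Frobenius norm, and let $\tilde\Theta=\mathrm{St}(p,m)=\{\theta:\theta^{\rm T}\theta=I_p\}$. This manifold has dimension $\kappa=mp-p(p+1)/2$. Put $q=m-p$. Write $\lambda_1,\ldots,\lambda_p$ for the singular values of a matrix and $N=\sum_i\lambda_i$ for its nuclear norm. On matrices of full rank, $N$ is smooth and $T=\nabla N$ is the polar factor.

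Inequality (1) now fails. A draw can move away from the truth by a factor of up to two (Patra & Dunson, 2018, Lemma 4), which yields only $\tilde r\le8r$ under a flat prior. The following identity for the iterated Laplacian takes the place of convexity.

**Lemma 3.** *On matrices of full rank,*
$$\Delta^2N=-q(q-2)\sum_i\lambda_i^{-3}+4\sum_{i<j}(\lambda_i+\lambda_j)^{-3}. \tag{8}$$
*Hence $\Delta^2N\le0$ throughout this set if and only if $4q(q-2)\ge p-1$.*

### 4.2. Improvement without convexity

**Theorem 5.** *Let the entries of $X-\theta_0$ be independent $N(0,\sigma^2)$, and let the prior be flat. Suppose that $q\ge2$ and $4q(q-2)\ge p-1$. Then, for every $\theta_0\in\mathrm{St}(p,m)$ and every $\sigma>0$,*
$$\tilde r\le\sigma^2\kappa\Big(2-\frac{\kappa}{mp}\Big)<\sigma^2mp=r .$$

The condition holds for the unit sphere in $\mathbb R^m$ whenever $m\ge3$. It covers both manifolds used by Patra & Dunson (2018), namely $\mathrm{St}(1,3)$ and $\mathrm{St}(10,68)$.

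## 5. COMPARISON WITH TRUNCATION

Let $r_{\rm tr}$ be the risk of the posterior mean under the flat prior truncated to $\tilde\Theta$. The first part of the next result is the known equality case of Hartigan's theorem.

**Proposition 3.** *Let $X\sim N(\theta,\Sigma)$ in Euclidean $\mathbb R^d$. Let $\tilde\Theta-\theta_0$ be a closed convex cone with non-empty interior.*

1. *If $\Sigma=\sigma^2I_d$, then $r_{\rm tr}=r=d\sigma^2$.*
2. *For every $\epsilon>0$, there are a covariance $\Sigma$ and a cone for which $r_{\rm tr}>(d-\epsilon)r$.*

In the second case Theorem 4 still gives $\tilde r\le r$. Truncation is guaranteed to help under the loss matched to the noise. Projection can be adapted to any quadratic loss.

As an example, let $\theta_1\le\cdots\le\theta_d$ be the mean responses at $d$ doses, observed with independent $N(0,\sigma^2)$ errors. Suppose that the true curve is flat. The statistical dimension of the monotone cone is $\sum_{j\le d}1/j$ (Amelunxen et al., 2014), so
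$$r_{\rm tr}=d\sigma^2,\qquad \tilde r\le2\sigma^2(1+\log d).$$
This quantifies the advantage of projection for flat dose-response curves that Patra & Dunson (2018) describe.

## 6. SUMMARY & FUTURE RESEARCH

A true convex constraint can make a projected posterior mean worse. Formula (4) says by how much, and condition (5) says exactly when this cannot happen. The least favourable sets in Theorem 2 depend on the truth and are high-dimensional, so a prior that fails (5) may still do well for a particular constraint.

Three questions remain open. Theorem 5 does not cover nearly square Stiefel manifolds, including the orthogonal group. Theorem 4 assumes a known error law, and so excludes an unknown common scale. Theorem 1 shows that a better estimator than $\tilde\theta$ exists, but does not construct one.

## 7. SUPPLEMENTARY MATERIAL

### 7.1. The risk identity and the non-existence of a prior

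*Proof of Lemma 1.* Put $\bar R=E(R\mid X)$. Since $E(\tilde Y\mid X)=M-\bar R$, the left side of (2) is $2E\langle R,M\rangle-E\|\bar R\|^2$. Now use
$$2\langle R,M\rangle=\langle R,2M-Y\rangle+\langle R,\tilde Y\rangle+\|R\|^2$$
and $E\|R\|^2-E\|\bar R\|^2=E\|R-\bar R\|^2$. ∎

*Proof of Lemma 2.* By (3), $r=E\langle M,Y\rangle=E\|Y\|^2/2$, so $v=r$. Since $E(Y-M\mid X)=0$ and $E(Y-M\mid Y)=Y/2$,
$$E\langle R-\bar R,Y-M\rangle=\tfrac12E\langle R,Y\rangle=r-\tfrac12E\langle\tilde Y,Y\rangle\ge r-k\ge0.$$
The Cauchy–Schwarz inequality gives $E\|R-\bar R\|^2\ge(r-k)^2/r$. The first term on the right of (2) is zero and the second is non-negative. Hence $\tilde r\le r-(r-k)^2/r=k(2-k/r)$. ∎

*Proof of Theorem 1.* Take $\sigma=1$. The function
$$\psi(y)=\sup_{\theta\in\tilde\Theta}\{\langle\theta,y\rangle-\|\theta\|^2/2\}$$
is convex and has at most quadratic growth. Every nearest point to $y$ is a subgradient of $\psi$ at $y$, so $T=\nabla\psi$ almost everywhere. The posterior is $N\{bx+(1-b)\mu,\,bI_d\}$ for some $b\in(0,1]$. Hence $\tilde\theta=\nabla\Psi$, where, with $Z$ standard normal,
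$$\Psi(x)=b^{-1}E\psi\{bx+(1-b)\mu+b^{1/2}Z\}+\text{constant},\qquad\Psi(0)=0.$$
Being a Gaussian convolution, $\Psi$ extends to an entire function on $\mathbb C^d$.

*Step 1: $e^\Psi$ is not a moment generating function.* We argue as in the classical proof of Cramér's decomposition theorem. Suppose that $e^{\Psi(x)}=\int e^{x^{\rm T}\theta}\,d\nu(\theta)$ on $\mathbb R^d$. The identity extends to $\mathbb C^d$, so
$$\operatorname{Re}\Psi(z)\le\Psi(\operatorname{Re}z)\le C(1+\|z\|^2).$$
The Borel–Carathéodory inequality, applied on each complex line through the origin, shows that $\Psi$ is a polynomial of degree at most two. Gaussian convolution is injective on functions of polynomial growth, and maps such polynomials onto themselves. So $\psi$ is also a polynomial of degree at most two. Then $T$ is an affine map and its range $\tilde\Theta$ is affine, a contradiction.

The posterior mean under a prior $\pi$ is $\nabla\log\int e^{x^{\rm T}\theta-\|\theta\|^2/2}\,d\pi(\theta)$. The first assertion follows.

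*Step 2: inadmissibility.* We give the complete class argument of Stein (1955) and Brown (1971) for the parameter space $\tilde\Theta$. Suppose that $\tilde\theta$ is admissible, with risk function $\rho$. Fix $\theta_1\in\tilde\Theta$ and $\eta>0$. For each finite $S\subset\tilde\Theta$ containing $\theta_1$, consider the estimators whose risk is at most $\rho-\eta1_{\{\theta_1\}}$ on $S$. They form a bounded convex subset of $L^2(P_{\theta_1})$, which is closed by Fatou's lemma and hence weakly compact. By admissibility these sets have empty intersection, so one of them is empty.

For that $S$, separate the vector $\rho-\eta1_{\{\theta_1\}}$ from the convex set of vectors that lie above some risk vector. This gives a prior $\pi$ on $S$ whose Bayes risk is at least $\int\rho\,d\pi-\eta\pi\{\theta_1\}$. Its Bayes rule $\delta$ therefore satisfies
$$\int E_\theta\|\tilde\theta-\delta\|^2\,d\pi(\theta)\le\eta\,\pi\{\theta_1\}.$$
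It follows that $E_{\theta_1}\|\tilde\theta-\delta\|^2\le\eta$. This holds also when $\pi\{\theta_1\}=0$, since then $\delta=\tilde\theta$ almost everywhere.

Letting $\eta\to0$, we obtain cumulant generating functions $\Lambda_j$ with $\nabla\Lambda_j\to\nabla\Psi$ in $L^2(P_{\theta_1})$. By the Gaussian Poincaré inequality, $\Lambda_j+c_j\to\Psi$ in $L^2(P_{\theta_1})$ for some constants $c_j$. A subsequence converges almost everywhere, and hence everywhere by convexity. Evaluation at zero gives $c_j\to0$. An everywhere finite limit of moment generating functions is a moment generating function. This contradicts Step 1. ∎

### 7.2. The least favourable constraint

Except in the proof of Corollary 1, we translate so that $\theta_0=0$. Put $\beta=EY=EM$. Call $P$ *feasible* if it satisfies the conditions in (4), and let $s^*$ denote the supremum there.

*Proof of Theorem 2.* Write $(X_i,Y_i)$ for the independent copies and $\mathbf Y=(Y_1,\ldots,Y_n)$.

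*Step 1: $r_n^*\le s^*$.* Let $T$ project onto a closed convex subset of $\Theta^n$ containing zero. Choose an index $I$ uniformly at random. Let $\omega$ consist of $I$ and all pairs $(X_j,Y_j)$ with $j\ne I$. The pair $(X,Y)=(X_I,Y_I)$ is independent of $\omega$.

Let $P_\omega y$ be coordinate $I$ of $T\mathbf Y$ when $Y_I$ is replaced by $y$. This map is proximal, because half the squared distance to the set is convex, with a 1-Lipschitz gradient, in each coordinate. Let $\bar P$ be the average of $P_\omega$ over $\omega$, which is also proximal. Put $w=E\|P_\omega Y-\bar PY\|^2$.

For each $y$, the difference $P_\omega y-\bar Py$ has mean zero over $\omega$. Jensen's inequality therefore gives
$$\tilde r/n\le E\|E(P_\omega Y\mid X,\omega)\|^2\le E\|E(\bar PY\mid X)\|^2+w. \tag{9}$$
For the same reason, (1) gives
$$0\le E\langle Y-P_\omega Y,P_\omega Y\rangle=E\langle Y-\bar PY,\bar PY\rangle-w. \tag{10}$$

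We now exchange the fluctuation $w$ for a constant shift. Let $\mu=E\bar PY$. By continuity along a ray, there is a vector $u$ with $\langle u,\beta\rangle\ge0$ and $\|u\|^2+2\langle u,\mu\rangle=w$. Put $P=\bar P+u$. Then $E\|E(PY\mid X)\|^2$ equals the right side of (9). By (10),
$$E\langle Y-PY,PY\rangle=E\langle Y-\bar PY,\bar PY\rangle+\langle u,\beta\rangle-w\ge0.$$
Thus $P$ is feasible and $\tilde r/n\le s^*$.

*Step 2: $\liminf r_n^*\ge s^*$.* Let $Py=y-\nabla G(y)$ be feasible. A convex function with a 1-Lipschitz gradient satisfies
$$G(y')\ge G(y)+\langle\nabla G(y),y'-y\rangle+\tfrac12\|\nabla G(y')-\nabla G(y)\|^2;$$
see Bauschke & Combettes (2017, Theorem 18.15). With $h=G-\|\nabla G\|^2/2$, this rearranges to
$$\langle y-Py,\,Py'-Py\rangle\le h(y')-h(y). \tag{11}$$

The function $h$ has at most quadratic growth. By the law of large numbers, there are $\eta_n\downarrow0$ such that $\mathbf Y$ belongs, with probability tending to one, to
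$$A_n=\Big\{\mathbf y:\ \Big|\frac1n\sum_ih(y_i)-Eh(Y)\Big|\le\eta_n,\quad\frac1n\sum_i\langle y_i-Py_i,Py_i\rangle\ge-\eta_n\Big\}.$$
Write $P\mathbf y=(Py_1,\ldots,Py_n)$. Let $\tilde\Theta_n$ be the closed convex hull of zero and $\{P\mathbf y:\mathbf y\in A_n\}$, and let $T$ be the projection onto it.

Fix $\mathbf y\in A_n$. The inequality
$$\langle\mathbf y-P\mathbf y,\ \mathbf c-P\mathbf y\rangle\le2n\eta_n$$
holds for $\mathbf c=P\mathbf y'$ with $\mathbf y'\in A_n$, by (11). It holds for $\mathbf c=0$ by the definition of $A_n$. It therefore holds for all $\mathbf c\in\tilde\Theta_n$. Since $P\mathbf y\in\tilde\Theta_n$,
$$\|T\mathbf y-P\mathbf y\|^2=\langle\mathbf y-P\mathbf y,T\mathbf y-P\mathbf y\rangle+\langle\mathbf y-T\mathbf y,P\mathbf y-T\mathbf y\rangle\le2n\eta_n .$$

For every $\mathbf y$, we also have $\|T\mathbf y-P\mathbf y\|^2\le C(n+\|\mathbf y\|^2)$. The averages $\|\mathbf Y\|^2/n$ are uniformly integrable, so $E\|T\mathbf Y-P\mathbf Y\|^2=o(n)$. Conditional expectation is a contraction in $L^2$, and hence $\tilde r/n\to E\|E(PY\mid X)\|^2$. Taking the supremum over $P$ completes the proof. ∎

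*Proof of Theorem 3.* Suppose that (5) holds and that $Py=y-\nabla G(y)$ is feasible. Apply Lemma 1 with $\tilde Y=PY$, so that $R=\nabla G(Y)$. All three terms on the right of (2) are non-negative. Hence $r^*\le r$ by Theorem 2.

For the converse, suppose that (5) fails. We construct a feasible map whose value in (4) exceeds $r$.

*Case 1: $\beta\ne0$.* Choose $c$ with $r<c\|\beta\|^2<r+v$, and let $Py=y-\epsilon(y-c\beta)$. As $\epsilon\downarrow0$,
$$E\langle Y-PY,PY\rangle=\epsilon(r+v-c\|\beta\|^2)+O(\epsilon^2),$$
$$E\|E(PY\mid X)\|^2=r+2\epsilon(c\|\beta\|^2-r)+O(\epsilon^2).$$
Any sufficiently small $\epsilon$ will do.

*Case 2: $\beta=0$.* Let $F$ violate (5). Subtracting a linear function does not change the left side of (5), so we may assume that $E\nabla F(Y)=0$. After rescaling, we may also assume that $\nabla F$ is 1-Lipschitz. Put
$$A=E\langle\nabla F(Y),Y\rangle,\qquad B=E\langle\nabla F(Y),M\rangle,\qquad H=E\|\nabla F(Y)\|^2,$$
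so that $A>2B$. The inequality $\langle\nabla F(y)-\nabla F(y'),y-y'\rangle\ge\|\nabla F(y)-\nabla F(y')\|^2$, applied to two independent copies of $Y$, gives $A\ge H$.

For $0<\epsilon\le1$, we can therefore choose $u$ with $\|u\|^2=\epsilon A-\epsilon^2H$. Let $Py=y-\epsilon\nabla F(y)-u$. Then $E\langle Y-PY,PY\rangle=\epsilon A-\epsilon^2H-\|u\|^2=0$, so $P$ is feasible. Moreover,
$$E\|E(PY\mid X)\|^2\ge r-2\epsilon B+\|u\|^2=r+\epsilon(A-2B)-\epsilon^2H,$$
which exceeds $r$ for small $\epsilon$. ∎

*Proof of Corollary 1.* By Theorem 3, safety at every $\theta_0$ makes $\hat\theta$ unbiased.

For the first part we use the argument of Blackwell & Girshick (1954). Under the joint law of $(\theta,X)$, unbiasedness and the definition of $\hat\theta$ give $E\|\theta\|^2=E\langle\theta,\hat\theta\rangle=E\|\hat\theta\|^2$. The Bayes risk is therefore zero. But it equals the prior average of $v$, which is positive.

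For the second part, unbiasedness and completeness give $\hat\theta=X$. Since $\hat\theta=X+\sigma^2\nabla\log g(X)$, where $g$ is the marginal density, $g$ is constant. By uniqueness of Laplace transforms the prior is flat. Conversely, under the flat prior $M$ and $Y-M$ are independent and identically distributed, which gives (3) and hence (5). ∎

*Proof of Corollary 2.* The constraint in (4) is equivalent to $E\|PY-Y/2\|^2\le(r+v)/4$. By Jensen's inequality, $E\|E(PY\mid X)-M/2\|^2\le(r+v)/4$. Now apply the triangle inequality in $L^2$. ∎

### 7.3. Symmetric errors and Gaussian posteriors

*Proof of Theorem 4.* Take $\theta_0=0$. Let $\xi$ be the ordinary least squares estimate and $U=X-D\xi$ the residual. Both are linear functions of $\varepsilon$. If $g$ is their joint density, the likelihood is proportional to $g(\xi-\theta,U)$. A posterior draw is therefore $Y=\xi-\xi'$, where $\xi$ and $\xi'$ are independent and identically distributed given $U$.

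Put $W=\xi-E(\xi\mid U)$ and $W'=\xi'-E(\xi\mid U)$. In the Hilbert space version, put $W=\varepsilon$ and $W'=\varepsilon'$. In both cases
$$M=W,\qquad Y=W-W',\qquad 2M-Y=W+W'. \tag{12}$$
The pair $(W,W')$ is exchangeable. By symmetry of $\varepsilon$, it has the law of $(-W,-W')$, and hence also that of $(-W',-W)$. The last substitution fixes $W-W'$ and changes the sign of $W+W'$. This proves (3), and safety follows from Theorem 3.

Since $TY\in K$ and $Y-T_KY$ lies in the polar cone of $K$, inequality (1) gives
$$\|TY\|^2\le\langle TY,Y\rangle\le\langle TY,T_KY\rangle\le\|TY\|\,\|T_KY\|.$$
Thus $\langle TY,Y\rangle\le\|T_KY\|^2\le\|Y\|^2$. Since $E\|Y\|^2=2r$, Lemma 2 yields (6).

For sharpness, choose $\gamma>0$ with $s=1/(1+\gamma^2)$, and take
$$\tilde\Theta=K=\{(u,y)\in\mathbb R\times\mathbb R^{d-1}:u\ge\gamma\|y\|\}.$$
Then $T(0,y)=(s\gamma\|y\|,sy)$. Let $V\sim N(0,2I_{d-1})$ consist of the last $d-1$ coordinates of $Y$. The map $T$ is 1-Lipschitz, and $\|V\|-(2d)^{1/2}$ is bounded in $L^2$. So $TY$ differs from $(s\gamma(2d)^{1/2},sV)$ by a term that is bounded in $L^2$. Using $s^2\gamma^2=s(1-s)$ and $E\|E(V\mid X)\|^2=d-1$, we obtain
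$$k=sd+o(d),\qquad\tilde r=\{2s(1-s)+s^2\}d+o(d).\qquad∎$$

*Proof of Proposition 1.* Centre $\varepsilon$. Sufficiency follows from Theorem 4. For necessity, (12) holds with $W$ and $W'$ independent copies of $\varepsilon$. Replacing $F(y)$ by $F(-y)$ and exchanging $W$ with $W'$ changes the sign of the left side of (5). Under safety, this side therefore vanishes for every permitted $F$.

It then vanishes for every smooth $F$ with bounded Hessian, since such a function is a difference of two permitted ones. Fix $t\in\mathbb R^d$, and take the real and imaginary parts of $F(y)=e^{is\langle t,y\rangle}$. This gives
$$\operatorname{Im}\{\chi'(s)\overline{\chi(s)}\}=0,\qquad\chi(s)=Ee^{is\langle t,W\rangle}.$$
So the argument of $\chi$ is constant on any interval where $\chi\ne0$. Under either hypothesis $\chi$ is real, and $W$ is symmetric. This last step is a standard constant-regression argument; see Kagan et al. (1973). ∎

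*Proof of Proposition 2.* For feasible $P$, write $PY=\mu+c(Y-\beta)+Q$, where $Q$ is a function of $Y$ orthogonal to all affine functions of $Y$. Both $Py$ and $y-Py$ are non-decreasing, so $0\le c\le1$. Since $E(M\mid Y)$ is affine, $E(QM)=0$.

Put $z=(\mu^2+EQ^2)^{1/2}$. The objective in (4) is at most $z^2+c^2a$. Feasibility gives
$$z^2\le\beta\mu+c(1-c)(a+v)\le|\beta|z+c(1-c)(a+v).$$
Thus $z$ is at most the expression in braces in (7). For each $c$, an affine $P$ attains this bound. When $\beta=0$, the function to be maximized is $c(a+v)-c^2v$. ∎

### 7.4. Stiefel manifolds

*Proof of Lemma 3.* For a smooth symmetric function $F$ of the singular values, Stein's formula (see Matsuda & Komaki, 2015) states that
$$\Delta F=\sum_i\partial_i^2F+q\sum_i\frac{\partial_iF}{\lambda_i}+2\sum_{i<j}\frac{\lambda_i\partial_iF-\lambda_j\partial_jF}{\lambda_i^2-\lambda_j^2}$$
when the $\lambda_i$ are positive and distinct. The identities below extend to all matrices of full rank by continuity.

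Put $S_{ij}=\lambda_i+\lambda_j$, $F_1=\sum_i\lambda_i^{-1}$ and $F_2=\sum_{i<j}S_{ij}^{-1}$. The formula gives
$$\Delta N=qF_1+2F_2, \tag{13}$$
$$\Delta F_1=(2-q)\sum_i\lambda_i^{-3}+2\sum_{i<j}\frac1{\lambda_i\lambda_jS_{ij}},$$
$$\Delta F_2=\sum_{i<j}\Big(\frac2{S_{ij}^3}-\frac q{\lambda_i\lambda_jS_{ij}}\Big)+2\sum_{i<j}\ \sum_{l\ne i,j}\frac{(\lambda_i\lambda_j-\lambda_l^2)S_{ij}}{(S_{ij}S_{il}S_{jl})^2}.$$
In the last sum, the three terms belonging to a triple $\{i,j,l\}$ share a denominator, and their numerators add to zero. The terms in $(\lambda_i\lambda_jS_{ij})^{-1}$ cancel in $q\Delta F_1+2\Delta F_2$. This leaves (8).

By convexity, $4S_{ij}^{-3}\le(\lambda_i^{-3}+\lambda_j^{-3})/4$. Hence
$$\Delta^2N\le\{(p-1)/4-q(q-2)\}\sum_i\lambda_i^{-3},$$
with equality when all the singular values agree. ∎

*Proof of Theorem 5.* Let $B_t$ be standard Brownian motion in $\mathbb R^{m\times p}$. Put $V_t=\theta_0+B_t$ and $f(t)=EN(V_t)$, so that $f(0)=p$. The matrices of deficient rank form a finite union of smooth manifolds of codimension at least $q+1\ge3$. Almost surely, $V_t$ never meets them.

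By Lemma 3 and Itô's formula, $\Delta N(V_t)$ is a non-negative local supermartingale, and hence a supermartingale. By (13) its initial value is $qp+p(p-1)/2=\kappa$. Since $\nabla N$ is bounded, Itô's formula also gives
$$f(t)=p+\tfrac12\int_0^tE\Delta N(V_s)\,ds.$$
Thus $f$ is concave, with slope at most $\kappa/2$. Differentiating $f(t)=EN(\theta_0+t^{1/2}B_1)$ gives $2tf'(t)=E\langle TV_t,B_t\rangle$.

Now set $t=2\sigma^2$, so that $\vartheta$ has the law of $V_t$. We have
$$\langle V_t,TV_t\rangle=N(V_t),\qquad\|TV_t\|^2=p,\qquad E\langle V_t,\theta_0\rangle=p.$$
In particular, $E\langle TV_t,\theta_0\rangle=f(t)-2tf'(t)$. In the notation of Lemma 2, concavity of $f$ therefore yields
$$E\langle R,\tilde Y\rangle=E\langle V_t-TV_t,\ TV_t-\theta_0\rangle=2\{f(t)-f(0)-tf'(t)\}\ge0.$$
Also $\tfrac12E\langle\tilde Y,Y\rangle=tf'(t)\le\sigma^2\kappa<r$. The midpoint property holds by Theorem 4. Lemma 2 with $k=\sigma^2\kappa$ completes the proof. ∎

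### 7.5. Truncation

*Proof of Proposition 3.* For the first part take $\theta_0=0$ and $\sigma=1$. Let $g(x)=\operatorname{pr}(x+Z\in\tilde\Theta)$, with $Z$ standard normal. The truncated posterior mean is $X+\nabla\log g(X)$. The Hessian of $\log g$ lies between $-I_d$ and $0$, so Stein's identity applies and gives $E\langle X,\nabla\log g(X)\rangle=E\Delta\log g(X)$. Hence
$$r_{\rm tr}-d=E\{2\langle X,\nabla\log g(X)\rangle+\|\nabla\log g(X)\|^2\}=E\,\frac{\Delta g(X)+\langle X,\nabla g(X)\rangle}{g(X)}.$$
Since $\tilde\Theta$ is a cone, $\operatorname{pr}(x+t^{1/2}Z\in\tilde\Theta)=g(xt^{-1/2})$. The heat equation at $t=1$ then shows that the numerator vanishes.

For the second part take $\Sigma=\operatorname{diag}(1,\eta^2,\ldots,\eta^2)$ and $\tilde\Theta=\Sigma^{1/2}K$, where $K=\{y:y_1\ge(1-\eta)\|y\|\}$. After multiplication by $\Sigma^{-1/2}$, the truncated posterior mean lies in $K$, and has expected squared norm $d$ by the first part. This multiplication does not change its first coordinate. So $r_{\rm tr}\ge(1-\eta)^2d$, whereas $r=1+(d-1)\eta^2$. Let $\eta\to0$. ∎
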